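# Sharp Rank Recovery Thresholds for the Positive Semidefinite Matrix Lasso under Gaussian Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix Lasso agrees with its Burer–Monteiro factorization exactly when its solution has small enough rank. We find the sharp number of measurements at which it recovers the true rank. The setting is a fixed positive semidefinite $n\times n$ matrix of rank $r\le n/2$, observed through $s$ Gaussian measurements with independent noise $w$, as $n\to\infty$ with $s\ge nr/4$ and $\log s=o(n)$. The nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ are arbitrary.

We give an explicit threshold $s_*$. Above $(1+\eta)s_*$, for any fixed $\eta>0$, a suitable penalty returns rank $r$ with a margin: the smallest nonzero eigenvalue is at least a fixed multiple of the estimation error plus the noise level. Below $(1-\eta)s_*$, no deterministic penalty does. When $r=o(n)$,
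$$s_*\sim\frac{n\|w\|^2}{2\sigma_r^2}+n\sum_{i\le r}\Big(3-\frac{4\sigma_r}{\sigma_i}+\frac{3\sigma_r^2}{2\sigma_i^2}\Big).$$
For $r=o(n)$ we also locate the transition at which the convex and non-convex formulations become equivalent. On one side the solution has rank at most $r$. On the other its rank exceeds every fixed multiple of $r$.

## 1 Introduction

In matrix sensing one estimates a low-rank matrix $M^*\succeq0$ from $b=\mathcal A(M^*)+w$, where $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le s}$. Two standard estimators are the matrix Lasso
$$M_{\rm cvx}\in\arg\min_{M\succeq0}\ \tfrac12\|\mathcal A(M)-b\|^2+\lambda\|M\|_*\tag{1}$$
and its factorization
$$\min_{X\in\mathbb R^{n\times k}}\ \tfrac12\|\mathcal A(XX^T)-b\|^2+\lambda\|X\|_F^2.\tag{2}$$
If $M_{\rm cvx}$ is unique, the global minimizers of (2) are its factors if and only if $\operatorname{rank}M_{\rm cvx}\le k$.

Yang et al. (preprint) ask when (1) returns the rank $r$ of $M^*$, so that the two models coincide at $k=r$. For sparse vectors and Gaussian designs, the corresponding question has a sharp answer, the support recovery threshold of Wainwright (2009). This paper gives a sharp answer for (1).

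### 1.1 Related work

#### 1.1.1 Convex relaxation model

The Frobenius error of the matrix Lasso is well understood under the restricted isometry property (RIP); see Candès and Plan (2011) and Zhang (2026). Less is known about its rank.

Bach (2008), Lee et al. (2015) and Vaiter et al. (2018) prove rank consistency under irrepresentability conditions. Together with the certificate of Candès and Recht (2013), this approach covers $O(nr)$ Gaussian measurements when the noise and the penalty are sufficiently small.

For rectangular matrices, McRae (2024) proves that the rank is at most $(1+25\gamma^2)r$ if $\gamma=\delta_{2r}+\|\mathcal A^*(w)\|_2/\lambda\le1/16$. Here $\delta_{2r}$ is the RIP constant. This gives rank at most $r$ when $\gamma\lesssim r^{-1/2}$, which takes order $nr^2$ Gaussian measurements.

Yang et al. state exact rank recovery when $\delta_{2r}\lesssim\sigma_r^2/(r\sigma_1^2)$. Their Proposition 1 bounds $\|\mathcal A^*\mathcal A(M)\|_F$ by a constant times $\|M\|_F$. For Gaussian sensing this ratio is of order $(1+n^2/s)^{1/2}$, so that step fails when $s\ll n^2$. We do not use it.

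For $r\asymp n$, Erba et al. (2025) compute the limiting error and spectral distribution. A limiting distribution does not detect $o(n)$ extra eigenvalues, so it does not decide exact rank.

#### 1.1.2 Non-convex model

Chen et al. (2020) connect the convex and factorized solutions in matrix completion, at a sample size that is quadratic in $r$ and depends on the condition number. Stöger and Zhu (2024) show that factorized gradient descent works with a number of Gaussian measurements linear in $r$. McRae and Zhang (2026) give sharp RIP guarantees for second-order critical points of the factorized Lasso.

### 1.2 Motivation: insights from matrix denoising

State evolution (Bayati and Montanari, 2012; Erba et al., 2025) suggests that $M_{\rm cvx}$ behaves like a soft-thresholded version of $M^*+\tau W$, where $W$ is a Wigner matrix. The rank should then be recovered when the threshold lies in a spectral gap between signal and noise. We prove that this picture is accurate enough to count single eigenvalues. We also show that inside the gap the state evolution equations have a closed form, which can be optimized exactly.

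### 1.3 Contributions

All results concern Gaussian sensing and $n\to\infty$, under Assumption 1.

1. Theorem 1 gives the sharp sample size for rank recovery with a margin, for every $r\le n/2$, every spectrum and every noise level.
2. Theorem 2 identifies the successful penalties, apart from boundary cases, and the resulting error.
3. Theorem 3 gives the sharp condition for equivalence of (1) and (2) when $r=o(n)$. It needs no margin and no lower bound on $\sigma_r$.

| Reference | Regime | Conclusion about the rank |
|---|---|---|
| Vaiter et al. (2018) | Small noise and penalty | Equal to $r$, given a certificate |
| McRae (2024) | Constant RIP | At most $1.1r$ |
| Erba et al. (2025) | $r\asymp n$ | Limiting spectrum |
| This work | Gaussian, $1\le r\le n/2$ | Sharp threshold for rank $r$ with a margin |

**Notations.** We write $e_i(H)$ for the $i$-th largest eigenvalue of a symmetric matrix, $H_+$ for its positive part and $\|H\|_2$ for its operator norm. Put
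$$\sigma_i=e_i(M^*),\quad \varepsilon=\|w\|,\quad p=r/n,\quad q=1-p,\quad m=2s/n,\quad N=n(n+1)/2.$$
A standard Gaussian symmetric matrix has variance $1$ on the diagonal and $1/2$ off it. "With high probability" means with probability tending to one.

## 2 Main results

**Assumption 1.** The matrices $\sqrt s\,A_i$ are independent standard Gaussian symmetric matrices. The quantities $M^*\succeq0$, $w$, $s$ and $\lambda>0$ are deterministic and may depend on $n$. We let $n\to\infty$ with $1\le r\le n/2$, $s\ge nr/4$ and $\log s=o(n)$.

Random noise independent of $\mathcal A$ is covered by conditioning.

**Definition 1.** A matrix $M\succeq0$ *recovers the rank with margin* $c>0$ if
$$\operatorname{rank}M=r\quad\text{and}\quad e_r(M)\ge c\big(\|M-M^*\|_2+\varepsilon\sqrt{n/s}\big).$$

The term $\varepsilon\sqrt{n/s}$ is the order of $\|\mathcal A^*(w)\|_2$. The margin excludes a count that equals $r$ only because negligible noise eigenvalues make up the total.

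For $0<\omega<\sigma_r$, let $g(\omega)=\frac1n\operatorname{tr}(\omega I-M^*)^{-1}$. The function $|g'|$ is strictly convex and diverges at both ends. Let $\omega_*$ be its minimizer, and put
$$\tau_*=|g'(\omega_*)|^{-1/2},\qquad z_*=\omega_*/\tau_*+\tau_*g(\omega_*).$$
For $0<\tau<\tau_*$, define the open interval
$$\mathcal I(\tau)=\{\omega/\tau+\tau g(\omega):\ 0<\omega<\sigma_r,\ \tau^2|g'(\omega)|<1\}.$$
Set
$$y=\frac\tau r\sum_{i\le r}\sigma_i^{-1},\qquad \chi=\frac{q^2\tau^2}{r}\sum_{i\le r}\sigma_i^{-2}-pqy^2,$$
$$L=z^2+1+q-4qyz+3\chi,\qquad D=1+q-2qyz+2\chi.$$
Finally, define
$$S(\tau,z)=\frac{n\varepsilon^2}{2\tau^2}+\frac{nr}2L,\qquad \Lambda(\tau,z)=\tau z\Big(1-\frac{nr}{2s}D\Big),\qquad s_*=S(\tau_*,z_*).\tag{3}$$

**Theorem 1 (Sharp sample size).** *Under Assumption 1, $M_{\rm cvx}$ is almost surely unique. Fix $\eta>0$.*

*(a) If $s\ge(1+\eta)s_*$, there is a choice of $\lambda$ for which $M_{\rm cvx}$ recovers the rank with margin $c(\eta)>0$, with high probability.*

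*(b) If $s\le(1-\eta)s_*$, then for every deterministic choice of $\lambda$ and every fixed $c>0$, the probability that $M_{\rm cvx}$ recovers the rank with margin $c$ tends to zero.*

**Remark 1.** If $r=o(n)$, then $\tau_*\sim\omega_*\sim\sigma_r$ and $z_*\to2$, which gives the formula in the abstract. The weakest component costs $n/2$ measurements, and a much stronger one costs $3n$. Thus arbitrarily bad conditioning raises the noiseless threshold by a factor of at most six.

**Theorem 2 (Successful penalties).** *Under Assumption 1, consider the equations*
$$S(\tau,z)=(1+o(1))s,\qquad \Lambda(\tau,z)=(1+o(1))\lambda.\tag{4}$$

*(a) Suppose (4) has a solution with $[(1-\eta)z,(1+\eta)z]\subset\mathcal I(\tau)$ for a fixed $\eta>0$. With high probability, $M_{\rm cvx}$ recovers the rank with margin $\eta/7$, and for an absolute constant $C$,*
$$\|M_{\rm cvx}-M^*\|_F^2=(1+o(1))\,r\tau^2L,\qquad \|M_{\rm cvx}-M^*\|_2\le C\lambda.$$

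*(b) Suppose the probability of recovering the rank with some fixed margin does not tend to zero. Then, along a subsequence, (4) has a solution with $z\in\mathcal I(\tau)$.*

**Remark 2.** Suppose $\sigma_r/\lambda\to\infty$, and let $d=nr-r^2/2$. Solving (4) with $y=\chi=0$ and comparing $z$ with $2\sqrt q$ shows that part (a) applies when
$$s-d\ge(1+\eta)\,2(n-r)\Big(r+\frac{\varepsilon^2(s-d)^2}{\lambda^2s^2}\Big).$$
For example, $s\ge8nr$ and $\lambda\ge2\varepsilon\sqrt{n/s}$ suffice.

The last theorem also covers components that lie below the noise. Let $\psi(t)=3-4t+\frac32t^2$ for $t\le1$ and $\psi(t)=1/(2t^2)$ for $t\ge1$. Put
$$S_0(\tau)=\frac{n\varepsilon^2}{2\tau^2}+n\sum_{i\le r}\psi\Big(\frac\tau{\sigma_i}\Big),\qquad \Lambda_0(\tau)=2\tau\Big(1-\frac ns\sum_{i\le r}\Big(1-\frac\tau{\sigma_i}\Big)_+^2\Big).$$
Since $\Lambda_0(\tau)/\tau$ is nondecreasing and eventually equals $2$, the equation $\Lambda_0(\tau)=\lambda$ has a unique solution $\tau_\lambda>0$.

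**Theorem 3 (Sharp equivalence).** *Suppose Assumption 1 holds and $r=o(n)$. Fix $\eta>0$.*

*(a) If $S_0(\tau_\lambda)\le(1-\eta)s$, then with high probability $\operatorname{rank}M_{\rm cvx}\le r$. Hence, for every $k\ge r$, the global minimizers of (2) are exactly the factors of $M_{\rm cvx}$.*

*(b) If $S_0(\tau_\lambda)\ge(1+\eta)s$, then for every fixed $K$, with high probability $\operatorname{rank}M_{\rm cvx}>Kr$. Hence (2) does not solve (1) for any $k\le Kr$.*

**Remark 3.** Since $\psi\le3$ and $\tau_\lambda\ge\lambda/2$, part (a) holds for every spectrum once $s\ge(1+\eta)(3nr+2n\varepsilon^2/\lambda^2)$.

## 3 From the convex formulation to eigenvalue thresholding

By rotation invariance, take $M^*$ diagonal with decreasing entries. Write $x=M-M^*$. Let $f(x)=\lambda\operatorname{tr}(M^*+x)$ if $M^*+x\succeq0$, and $f(x)=\infty$ otherwise.

Let $G$ be a standard Gaussian symmetric matrix, and let $h\sim\mathcal N(0,I_s)$ be independent of it. For nonzero $x$ and $u\in\mathbb R^s$, put $\hat x=x/\|x\|_F$ and $\hat u=u/\|u\|$. The *auxiliary system* is
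$$\|u\|G-\langle h,u\rangle\hat x\in\partial f(x),\qquad su+\langle G,x\rangle\hat u=\sqrt s\,w+\|x\|_Fh,\qquad \langle h,u\rangle\ge0,\quad\langle G,x\rangle\ge0.\tag{5}$$

These are the stationarity equations of the auxiliary problem of Gordon (1988). It is usually compared with (1) through optimal values (Thrampoulidis et al., 2014; Miolane and Montanari, 2021). Panahi (2026) instead compares zeros of Gaussian fields. Since rank is discontinuous, we need a bound for arbitrary events. We prove this tool in Appendix A.1 by the area (Kac–Rice) formula.

**Lemma 1.** *The solution $M_{\rm cvx}$ is almost surely unique. Let $\mathcal B$ be a Borel set, and let $E$ be an event on which (5) has no solution with $M^*+x\in\mathcal B$. Then*
$$\mathbb P(M_{\rm cvx}\in\mathcal B)\le8\sqrt{N+s}\;\mathbb P(E^c)+e^{-(N+s)}.$$

Let $W_0=\sqrt{2/n}\,G$, whose limiting spectrum is $[-2,2]$. Let $\mathcal Y$ be the set of matrices $\operatorname{diag}(\mu_1,\dots,\mu_r,0,\dots,0)$ with $\mu_1\ge\dots\ge\mu_r\ge0$. Put $\bar e_i(Y)=\mathbb E\,e_i(Y+W_0)$.

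**Definition 2.** A deterministic sequence of symmetric matrices $W$ is *regular* if
$$\max_i|W_{ii}|\to0,\qquad \sup_{Y\in\mathcal Y}\max_i\frac{|e_i(Y+W)-\bar e_i(Y)|}{1+|\bar e_i(Y)|}\to0.$$

Taking $Y=0$ gives $\|W\|_2\to2$, and $e_k(W)\to2$ whenever $k=o(n)$.

For a symmetric $W$ and a real $\delta$, define the convex function
$$\vartheta(x)=\sqrt{m(\varepsilon^2+\|x\|_F^2)}-\langle W,x\rangle+\delta\sqrt m\,\varepsilon.$$
Consider the following system in $x$ and $\tau,z>0$:
$$M^*+x=(M^*+\tau W-\tau zI)_+,\qquad m\tau^2=\varepsilon^2+\|x\|_F^2,\qquad m\lambda=z\vartheta(x).\tag{6}$$

**Proposition 1.** *Suppose Assumption 1 holds and $\mathbb P(M_{\rm cvx}\in\mathcal B_n)\not\to0$. Along a subsequence, there are a regular $W$, numbers $\delta\to0$ and a solution of (6) with $M^*+x\in\mathcal B_n$.*

**Lemma 2.** *For given $W$ and $\delta$, system (6) has at most one solution. Its $x$ minimizes $\vartheta(x)+z\operatorname{tr}x$ over $M^*+x\succeq0$.*

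The proofs are in Appendices A.2 and A.3. They reduce the theorems to deterministic statements about (6).

## 4 The thresholded matrix in the spectral gap

We first record the properties of the explicit formulas.

**Lemma 3.** *Let $r\le n/2$. If $z$ lies in the closure of $\mathcal I(\tau)$, or if $(\tau,z)=(\tau_*,z_*)$, then*
$$z\ge1,\qquad y\le1,\qquad z\ge2qy,\qquad 0\le\chi\le\min\{1,qyz/2\},$$
$$\max\{1,z^2/5\}\le L\le6z^2,\qquad D\le\tfrac{71}{72}L.$$
*At these points $\partial_zL\ge0$, while $\partial_\tau L$, $\partial_\tau D$ and $\partial_zD$ are nonpositive. Moreover, $S(\tau,z)\ge s_*$.*

For $Y\in\mathcal Y$, define $\mathcal I_Y$, $y$, $\chi$, $L$ and $D$ by replacing $(M^*,\tau)$ with $(Y,1)$. Thus $\mathcal I_{M^*/\tau}=\mathcal I(\tau)$. The interval $\mathcal I_Y$ may be empty.

In the next two lemmas, $W$ is regular, $Y\in\mathcal Y$ is any sequence, and $H=Y+W$. Since the sequence is arbitrary, the estimates are uniform in $Y$.

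**Lemma 4.** *If one of the intervals $\mathcal I_Y$ and $(e_{r+1}(H),e_r(H))$ has length bounded away from zero, so does the other. In that case the ratios of corresponding endpoints tend to one.*

**Lemma 5.** *Let $\Delta=(H-zI)_+-Y$.*

*(a) Suppose $e_r(H)-e_{r+1}(H)$ is bounded away from zero and $e_{r+1}(H)\le z\le e_r(H)$. Then*
$$\|\Delta\|_F^2=rL+o(rz^2),\qquad \langle W,\Delta\rangle=rD+o(rz^2).$$

*(b) Suppose $r=o(n)$, $\mu_r>0$ and $z=2+a$ for a fixed $a\in(0,1)$. Up to errors $O(ar)+o(r)$,*
$$\|\Delta\|_F^2=2\sum_{i\le r}\psi(1/\mu_i),\qquad \langle W,\Delta\rangle=2\sum_{i\le r}(1-1/\mu_i)_+^2.$$

These three lemmas are proved in Appendices A.4–A.6.

## 5 Proof of main results

**Proof of Theorem 2.** (a) By Proposition 1 and Lemma 2, it suffices to construct a solution of (6) with the stated properties, for any regular $W$ and any $\delta\to0$.

For $v\in\mathbb R^2$, put $(\tau',z')=(\tau e^{v_1},ze^{v_2})$ and
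$$\Phi(v)=\big(S(\tau',z')/s-1,\ \Lambda(\tau',z')/\lambda-1\big).$$
Lemma 3 and (4) give $nrz^2=O(s)$ and $\tau z\le(72+o(1))\lambda$. So the first two derivatives of $\Phi$ are bounded near $0$, and $\Phi(0)=o(1)$.

By the signs in Lemma 3, the Jacobian of $\Phi$ at $0$ is
$$J=\begin{pmatrix}-j_1&j_2\\ j_3&j_4\end{pmatrix},\qquad j_1\ge\frac{n\varepsilon^2}{s\tau^2},\qquad j_2=\frac{nr}sz(z-2qy),\qquad j_3,j_4\ge1-o(1).$$
Applying Lemma 3 at $(1-\eta)z$ gives $z-2qy\ge\eta z$. Since $L\le6z^2$, we get $j_1+j_2\ge\eta/3-o(1)$. Hence $J^{-1}$ is bounded.

Let $H'=M^*/\tau'+W$ and $\Delta'=(H'-z'I)_+-M^*/\tau'$. By Lemma 4, at $v=0$ the point $z$ lies in the $r$-th spectral gap of $H'$, at distance at least $(\eta-o(1))z$ from both ends. The eigenvalues of $M^*+\tau'W$ move by $O(\tau|v_1|)$ as $v$ varies. So on a small fixed ball, $z'$ stays in this gap, whose length stays bounded away from zero.

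With $x=\tau'\Delta'$, the last two equations of (6) say that
$$\widetilde\Phi(v)=\Big(\frac{\varepsilon^2/\tau'^2+\|\Delta'\|_F^2}m-1,\ \ \frac{\tau'z'}\lambda\Big(1-\frac{\langle W,\Delta'\rangle}m+\frac{\delta\varepsilon}{\sqrt m\,\tau'}\Big)-1\Big)$$
vanishes. This map is continuous, and Lemma 5(a) gives $\widetilde\Phi-\Phi=o(1)$ uniformly on the ball. Therefore $v\mapsto v-J^{-1}\widetilde\Phi(v)$ maps some ball of radius $o(1)$ into itself. Brouwer's theorem gives a zero of $\widetilde\Phi$ at $v=o(1)$.

The resulting $M=M^*+x$ has rank $r$ and satisfies $e_r(M)\ge(\eta-o(1))\tau z$. Lemma 5(a) gives its Frobenius error. Since $\Delta'=W-\min(H',z')$ and $z\ge1$, we have $\|x\|_2\le(4+o(1))\tau z$. Finally, $\varepsilon\sqrt{n/s}\le\sqrt2\,\tau'$. The margin and the operator norm bound follow.

(b) Proposition 1 gives a solution $(x,\tau,z')$ of (6) for which $M=M^*+x$ recovers the rank with a fixed margin $c$. Since $\operatorname{rank}x\le2r$ and $s\ge nr/4$,
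$$\tau^2\le\frac{n\varepsilon^2}{2s}+4\|x\|_2^2.$$
Thus $e_r(M)\ge c\tau/2$. So $z'$ lies in the closed $r$-th gap of $M^*/\tau+W$, and this gap has length at least $c/2$.

By Lemma 4 there is $z\in\mathcal I(\tau)$ with $z/z'\to1$. Lemma 5(a), the bound $L\ge z^2/5$ and (6) now give
$$s=(1+o(1))S(\tau,z),\qquad \frac\lambda{\tau z}=1-\frac{nr}{2s}D+o(1).$$
The last expression is at least $1/72-o(1)$, so (4) follows. ∎

**Proof of Theorem 1.** Uniqueness is part of Lemma 1. Part (b) follows from Theorem 2(b) and the bound $S\ge s_*$ in Lemma 3.

For (a), note that $|g'(\sigma_r/2)|\le4/\sigma_r^2$ and $|g'(\omega_*)|\ge q/\omega_*^2$. Hence $\omega_*/2\le\tau_*\le\sqrt2\,\omega_*$. Fix a small $a>0$, put $\omega_1=(1-a)\omega_*$, and follow the path
$$z(\tau)=\omega_1/\tau+\tau g(\omega_1),\qquad 0<\tau\le(1-3a)\tau_*.$$

If $|\omega-\omega_1|\le a\omega_*$, then
$$\tau^2|g'(\omega)|\le\frac{(1-3a)^2}{(1-2a)^2}\le1-a.$$
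So $\mathcal I(\tau)$ contains all points within $a^2\omega_*/\tau$ of $z(\tau)$. Since $g^2\le|g'|$, we also have $z(\tau)\le3\omega_*/\tau$. The whole path therefore satisfies the interval condition of Theorem 2(a), with constant $a^2/3$.

At $\tau=(1-3a)\tau_*$ we have $z(\tau)=z_*+O(a)$. Hence $S=(1+O(a))s_*<s$ there, if $a$ is small in terms of $\eta$. As $\tau\to0$, both $z(\tau)$ and $S$ tend to infinity. Choose $\tau$ with $S=s$ and set $\lambda=\Lambda(\tau,z(\tau))$, which is positive by Lemma 3. Theorem 2(a) applies. ∎

**Proof of Theorem 3.** By Proposition 1, it suffices to consider a solution $(x,\tau,z)$ of (6) with $W$ regular and $\delta\to0$. We use the following elementary facts:

- $S_0(\tau)$ is nonincreasing;
- $\tau^2S_0(\tau)$ and $\Lambda_0(\tau)/\tau$ are nondecreasing;
- $\psi(t)\ge3(1-t)_+^2$.

Fix a small $a>0$ and set $z_0=2+a$. Let $x_0$ minimize $\vartheta(x')+z_0\operatorname{tr}x'$ over $M^*+x'\succeq0$. A minimizer exists because $z_0>e_1(W)$. Put $\lambda_0=z_0\vartheta(x_0)/m$.

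Comparing the minimizing properties of $x$ and $x_0$ gives $(z-z_0)(\vartheta(x)-\vartheta(x_0))\ge0$. Consequently,
$$z<z_0\ \Rightarrow\ \lambda\le\lambda_0,\qquad z>z_0\ \Rightarrow\ \lambda\ge\lambda_0.\tag{7}$$

If $(\varepsilon,x_0)\ne0$, then $x_0$ satisfies the first two equations of (6), with $z_0$ and some $\tau_0>0$. For large $n$, Lemma 5(b) gives
$$S_0(\tau_0)=(1+O(a))s,\qquad \lambda_0=(1+O(a))\Lambda_0(\tau_0).\tag{8}$$
The second error is relative because the bracket in $\Lambda_0(\tau_0)$ is at least $2/3-O(a)$.

In the degenerate case $(\varepsilon,x_0)=0$, we have $\lambda_0=0$. Optimality gives a matrix $V$ with $\|V\|_F^2\le m$ such that $(M^*+t(W-V)-tz_0I)_+=M^*$ for all $t>0$. The positive part is nonexpansive, so Lemma 5(b) yields $S_0(t)\le(1+O(a))s$ for all $t$.

(a) In the nondegenerate case, (8) and monotonicity give $\tau_0\le(1-c)\tau_\lambda$ for some $c=c(\eta)>0$, provided $a$ is small. So $\lambda_0<\lambda$ in both cases. By (7),
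$$z\ge z_0>e_1(W)\ge e_{r+1}(M^*/\tau+W).$$
Hence the rank is at most $r$.

(b) For small $a$, the degenerate case contradicts the hypothesis. Equation (8) gives $\tau_0\ge(1+c)\tau_\lambda$, and therefore $\lambda_0>\lambda$. By (7), $z\le z_0$.

Suppose the rank is at most $Kr$, where $K$ is an integer. Then $z\ge e_{Kr+1}(W)=2-o(1)$. Raising the threshold from $z$ to $z_0$ changes $x/\tau$ by a matrix of rank at most $Kr$ and operator norm at most $a+o(1)$. So (8) also holds for $(\tau,\lambda)$, with errors $O_K(a)$. For small $a$, the argument that gave $\lambda_0>\lambda$ now gives $\lambda>\lambda$, a contradiction. ∎

## 6 Conclusion

Under Assumption 1, rank recovery with a margin has the explicit threshold (3) at every rank up to $n/2$. For $r=o(n)$, equivalence of the convex and factorized models also has a sharp transition, and beyond it no constant factor of overparameterization restores equivalence. We have not treated non-Gaussian designs, local minima of (2), the critical windows, or data-dependent penalties in the converse.

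## References

Bach, F. (2008). Consistency of trace norm minimization. *JMLR*, 9.

Bandeira, A., Cipolloni, G., Schröder, D., and van Handel, R. (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 227.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 46.

Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57.

Candès, E. and Recht, B. (2013). Simple bounds for recovering low-complexity models. *Math. Program.*, 141.

Capitaine, M., Donati-Martin, C., Féral, D., and Février, M. (2011). Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. *Electron. J. Probab.*, 16.

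Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 30.

Erba, V., Troiani, E., Zdeborová, L., and Krzakala, F. (2025). The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, 1317.

Lee, J., Sun, Y., and Taylor, J. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Stat.*, 9.

McRae, A. (2024). Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828.

McRae, A. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inf. Theory*, 54.

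Miolane, L. and Montanari, A. (2021). The distribution of the Lasso. *Ann. Statist.*, 49.

Panahi, A. (2026). A Gaussian comparison theorem for training dynamics in machine learning. arXiv:2603.09310.

Pastur, L. (1972). On the spectrum of random matrices. *Theoret. Math. Phys.*, 10.

Stöger, D. and Zhu, Y. (2024). Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

Vaiter, S., Peyré, G., and Fadili, J. (2018). Model consistency of partly smooth regularizers. *IEEE Trans. Inf. Theory*, 64.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory*, 55.

Yang, J., Song, X., Shen, C., and Ma, Z. Recovery guarantees of the matrix Lasso problem: On equivalence of convex and non-convex formulations. Preprint.

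Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## A Technical appendices

### A.1 Proof of Lemma 1

Let $\mathcal G=\sqrt s\,\mathcal A$. The optimality conditions for (1) are
$$\mathcal G^*u\in\partial f(x),\qquad su+\mathcal Gx=\sqrt s\,w.$$
If $u=0$, then $M^*+x=0$ and $b=0$. If $x=0$, then $\mathcal A^*(w)_{11}=\lambda$. Both events have probability zero.

*Uniqueness.* Minimizers satisfy $f(x)\le f(0)+\varepsilon^2/2$, so they lie in a bounded set. Thus $\min_x\{\frac12\|\mathcal Ax-w\|^2+f(x)\}$ is locally Lipschitz in $\mathcal A$, and is differentiable almost everywhere. At such a point its gradient equals $(\mathcal Ax-w)\otimes x$ for every minimizer $x$. The residual is nonzero and common to all minimizers, so $x$ is unique.

*Smoothing.* Let $f_\kappa$ be the Moreau envelope of $f$. Define
$$T(x,u)=(\nabla f_\kappa(x)+\kappa x,\ su-\sqrt s\,w),\qquad \mathcal K=\hat u\otimes G-h\otimes\hat x,$$
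$$F=T+(-\mathcal G^*u,\ \mathcal Gx),\qquad \widetilde F=T+(-\mathcal K^*u,\ \mathcal Kx).$$
The map $F$ is Lipschitz and strongly monotone, hence bijective.

Put $\alpha_1=\langle h,\hat u\rangle$ and $\alpha_2=\langle G,\hat x\rangle$. Let $P_x$ and $P_u$ project onto $x^\perp$ and $u^\perp$. Almost everywhere,
$$\widetilde F'=T'+\begin{pmatrix}0&-\mathcal K^*\\ \mathcal K&0\end{pmatrix}+\operatorname{diag}\Big(\frac{\alpha_1\|u\|}{\|x\|_F}P_x,\ \frac{\alpha_2\|x\|_F}{\|u\|}P_u\Big).\tag{9}$$
So $\widetilde F$ is strongly monotone, hence injective, on the convex set $\Omega=\{\langle h,u\rangle>0,\ \langle G,x\rangle>0\}$.

Let $\xi$ be an independent standard Gaussian vector in $\mathbb R^{N+s}$, and let $\pi_\kappa$ be the density of $\kappa\xi$. Let $O$ be open, with compact closure in $\{x\ne0,u\ne0\}$. Put $\ell=\sqrt{8(N+s)}$. The area formula gives
$$\mathbb P(\kappa\xi\in F(O),\ \|\mathcal G\|\le\ell)=\int_O\mathbb E\big[\pi_\kappa(F)\det F'\,\mathbf 1_{\|\mathcal G\|\le\ell}\big],\tag{10}$$
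$$\mathbb P(\kappa\xi\in\widetilde F(O\cap\Omega))=\int_O\mathbb E\big[\pi_\kappa(\widetilde F)\det\widetilde F'\,\mathbf 1_{\alpha_1,\alpha_2>0}\big].\tag{11}$$

*Comparison of the integrands.* Fix $(x,u)$, and use orthonormal bases beginning with $\hat x$ and $\hat u$. The matrix $\mathcal K$ is supported on its first row and column. Its corner entry is $\gamma=\alpha_2-\alpha_1$. Its other entries in that row and column are independent standard Gaussians, as are those of $\mathcal G$.

Give the first row and column of $\mathcal G$ and $\mathcal K$ the same values. Then $F=\widetilde F$ at $(x,u)$. Let $B$ be the sum of the first two terms in (9). Its symmetric part is positive definite, so its principal minors are positive. Let $c_k$ be the sum of those obtained by deleting $k$ indices of $x^\perp$ and $k$ indices of $u^\perp$. Expanding (9) and dropping the unbalanced terms gives
$$\det\widetilde F'\ge\sum_kc_k(\alpha_1\alpha_2)^k\qquad\text{when }\alpha_1,\alpha_2>0.$$

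The matrix $F'-B$ is the skew matrix built from the remaining block of $\mathcal G$. Its nonprincipal minors have mean zero, by changing the sign of a row or column of that block. Its nonzero principal minors are squares of $k\times k$ Gaussian determinants, which have mean $k!$. Averaging over the block therefore gives
$$\mathbb E\det F'=\sum_kk!\,c_k.$$

Let $\varphi$ be the standard normal density. In the variables $\gamma$ and $t=\alpha_1\alpha_2$, the law of $(\alpha_1,\alpha_2)$ on the positive quadrant has density
$$\frac{\varphi(\gamma)e^{-t}}{\sqrt{2\pi(\gamma^2+4t)}}.$$
The corner of $\mathcal G$ has density $\varphi(\gamma)$. For $|\gamma|\le\ell$ and $k<\min(N,s)$, Jensen's inequality gives
$$\int_0^\infty\frac{t^ke^{-t}\,dt}{\sqrt{2\pi(\gamma^2+4t)}}\ge\frac{k!}{\sqrt{2\pi(\gamma^2+4k+4)}}\ge\frac{k!}{8\sqrt{N+s}}.$$
Since $\|\mathcal G\|\le\ell$ implies $|\gamma|\le\ell$, (10) is at most $8\sqrt{N+s}$ times (11).

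*Removing the smoothing.* Write $\xi=(\xi_1,\xi_2)$. The first component of $F^{-1}(\kappa\xi)$ minimizes
$$\tfrac12\|\mathcal Ax-w-\kappa\xi_2/\sqrt s\|^2+f_\kappa(x)+\tfrac\kappa2\|x\|_F^2-\kappa\langle\xi_1,x\rangle.$$
As $\kappa\downarrow0$ we have $f_\kappa\uparrow f$, and $f_1$ grows at least linearly. So these minimizers stay bounded and converge to the unique Lasso error. The second components converge as well.

Now consider solutions of $\widetilde F=\kappa\xi$ in $O\cap\Omega$. The equation keeps $\nabla f_\kappa(x)$ bounded, and $\nabla f_\kappa(x)\in\partial f(x-\kappa\nabla f_\kappa(x))$. Hence every limit point solves (5). Fatou's lemma and its reverse form give
$$\mathbb P\big((x,u)\in O,\ \|\mathcal G\|\le\ell\big)\le8\sqrt{N+s}\;\mathbb P\big(\text{(5) has a solution in }\overline O\big).$$
Shrink $O$ to any compact subset of $\{M^*+x\in\mathcal B,\ x\ne0,\ u\ne0\}$. The limiting event on the right lies in $E^c$. Inner regularity and the bound $\mathbb P(\|\mathcal G\|>\ell)\le e^{-(N+s)}$ finish the proof. ∎

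### A.2 Proof of Proposition 1

*Truncation.* Suppose $\|W\|_2\le5/2$, and put $Q=(W+3I)^{-1}$. Write $Y=U\operatorname{diag}(\mu)U^T$, keeping only the positive eigenvalues. Then
$$(Y+W+3I)^{-1}=Q-QU\big(\operatorname{diag}(\mu)^{-1}+U^TQU\big)^{-1}U^TQ.\tag{12}$$
Since $U^TQU\succeq\frac2{11}I$, capping the $\mu_i$ at a level $B$ changes (12) by a matrix of rank at most $r$ and norm $O(1/B)$.

*Regularity.* Fix $a\in(0,1)$. We show that, for $W_0$, both quantities in Definition 2 are at most $a$ with probability at least $1-e^{-c(a)n}$. This is immediate for the diagonal entries, and we may assume $\|W_0\|_2\le5/2$.

If $\mu_i\ge10/a$, Weyl's inequality gives the bound for $e_i$. For the other indices, cap $Y$ at a large $B(a)$ and round its entries down to a fine grid. By (12), this moves $e_i$ and $\bar e_i$ by at most $a/4+o(1)$. Because the entries are ordered, there are at most $(r+1)^{C(a)}$ rounded matrices. Each $e_i$ is $\sqrt{2/n}$-Lipschitz in $G$, so Gaussian concentration and a union bound prove the claim.

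Let $t=4\sqrt{\log(N+s)}$, which is $o(\sqrt n)$ and $o(\sqrt s)$. Let $E$ be the preceding event, intersected with
$$\big|\|h\|-\sqrt s\big|\le t,\qquad|\langle h,w\rangle|\le t\varepsilon.$$
Then $\sqrt{N+s}\,\mathbb P(E^c)\to0$. By Lemma 1, for infinitely many $n$, some outcome in $E$ has a solution of (5) with $M^*+x\in\mathcal B_n$.

*Rewriting (5).* For this solution, put
$$\beta=\|x\|_F,\qquad \bar\tau=\sqrt{(\varepsilon^2+\beta^2)/s},\qquad R=\|\sqrt s\,w+\beta h\|.$$
The second equation of (5) gives
$$R=s\|u\|+\langle G,x\rangle,\qquad \alpha_1=\frac{\beta\|h\|^2+\sqrt s\,\langle h,w\rangle}R.$$
On $E$ we have $R=s\bar\tau(1+O(t/\sqrt s))$. Since $\beta,\varepsilon\le\sqrt s\,\bar\tau$, it follows that
$$\alpha_1=\frac\beta{\bar\tau}+O(t),\qquad R-\alpha_1\beta=\frac{s\varepsilon^2+\sqrt s\,\beta\langle h,w\rangle}R=\frac{\varepsilon^2}{\bar\tau}+O(t\varepsilon).$$

Set $G'=G-(\alpha_1-\beta/\bar\tau)\hat x$. Then
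$$\|u\|(G'-x/\bar\tau)\in\partial f(x),\qquad s\|u\|=s\bar\tau-\langle G',x\rangle+O(t\varepsilon).$$
These relations are (6), with
$$W=\sqrt{2/n}\,G',\qquad \tau=\sqrt{n/2}\,\bar\tau,\qquad \tau z=\lambda\bar\tau/\|u\|,\qquad \delta=O(t/\sqrt s).$$
Also $\|W-W_0\|_2=O(t/\sqrt n)\to0$. Let $a\to0$ along a diagonal subsequence. ∎

### A.3 Proof of Lemma 2

At a solution, $\vartheta(x)>0$ and $\nabla\vartheta(x)=x/\tau-W$. The first equation of (6) says that $-\nabla\vartheta(x)\in(z/\lambda)\partial f(x)$. This is the stated minimizing property.

By the third equation, $x$ also minimizes the convex function $\vartheta_+^2/(2m)+f$. Given two solutions $x$ and $x'$, strict convexity of the square forces $\vartheta$ to be constant on the segment between them. Equality in the triangle inequality then gives $(\varepsilon,x')=c(\varepsilon,x)$ for some $c>0$.

If $\varepsilon>0$, then $c=1$. If $\varepsilon=0$, then $\vartheta(x')=c\vartheta(x)$, and again $c=1$. Finally, $x$ determines $\tau$ and $z$. ∎

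### A.4 Proof of Lemma 3

Put $\mu_i=\sigma_i/\tau$ and rescale $\omega$ by $\tau$. Let $d_i=\mu_i-\omega>0$ and $a_k=\frac1n\sum_{i\le r}d_i^{-k}$. Then
$$z=\omega+q/\omega-a_1,\qquad q/\omega^2+a_2\le1.\tag{13}$$
In particular $\omega\ge\sqrt q$. By Cauchy–Schwarz and $p\le q$,
$$a_1\le\sqrt{pa_2}\le\sqrt q\sqrt{1-q/\omega^2}\le\sqrt{2q}-q/\omega.$$
Hence $z\ge\omega+2q/\omega-\sqrt{2q}\ge\sqrt{2q}\ge1$.

Superadditivity of the harmonic mean gives
$$1/y\ge\omega+p/a_1\ge\sqrt q+\sqrt p\ge1.$$
Also $q(q-p)y^2\le\chi\le q$.

From (13) we have $z\ge2q/\omega+\omega a_2-a_1$. Therefore
$$z-2qy\ge\frac1r\sum_i\Big(\frac{2qd_i}{\omega(\omega+d_i)}+\frac{p\omega}{d_i^2}-\frac p{d_i}\Big)\ge0,$$
$$z-\frac{2q}\omega+2py\ge\frac1n\sum_i\Big(\frac2{\omega+d_i}+\frac\omega{d_i^2}-\frac1{d_i}\Big)\ge0.$$
In each summand, the negative term is dominated by the first term if $d_i\ge\omega$, and by the second otherwise. The second inequality gives
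$$\chi\le qy(q/\omega-py)\le qyz/2.$$
Since $y\propto\tau$ and $\chi\propto\tau^2$, the signs of the derivatives follow.

Next, $y^{-2}\ge1+2p$ implies
$$L\ge(z-2qy)^2+1+q\big(1-(1+2p)y^2\big)\ge(z-2qy)^2+1\ge z^2/5.$$
Clearly $L\le z^2+5\le6z^2$. Since $(q+\sqrt{pq})y\le\sqrt q$,
$$L-D\ge(z-qy)^2-pqy^2\ge(z-\sqrt q)^2\ge z^2/12\ge L/72.$$

Finally, let $z_-(\tau)$ be the left endpoint of $\mathcal I(\tau)$. There, the expression for $z$ in (13) is stationary in $\omega$. At fixed $\omega$ it decreases with $\tau$. Hence $z_-$ is decreasing, and it tends to $z_*$ as $\tau\uparrow\tau_*$. The signs of the derivatives give $S(\tau,z)\ge S(\tau,z_-(\tau))\ge s_*$. ∎

### A.5 Proof of Lemma 4

Let $g_Y(\omega)=\frac1n\operatorname{tr}(\omega I-Y)^{-1}$. Let $\nu_t$ be the free convolution of the spectral distribution of $Y$ with the semicircle law of variance $t$. We use two known results.

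- **Biane (1997).** The map $\omega\mapsto\omega+tg_Y(\omega)$ is an increasing homeomorphism from $\{\omega\notin\operatorname{spec}Y:\ t|g_Y'(\omega)|<1\}$ onto $\mathbb R\setminus\operatorname{supp}\nu_t$.
- **Bandeira et al. (2024), specialized to the GOE.** For fixed $t>0$ and any deterministic sequence $Y$, the Hausdorff distance between $\operatorname{spec}(Y+\sqrt t\,W_0)$ and $\operatorname{supp}\nu_t$ tends to zero in probability. (The spectrum of their free model is within $O(n^{-1/2})$ of $\operatorname{supp}\nu_t$.)

So the gaps of $\operatorname{spec}(Y+W_0)$ and of $\operatorname{supp}\nu_1$ with length bounded away from zero correspond, up to $o(1)$. We match their indices by the usual exact separation argument (cf. Capitaine et al., 2011).

Suppose $z=\omega+g_Y(\omega)$, with $|g_Y'(\omega)|<1$, is at distance at least $c$ from $\operatorname{supp}\nu_1$. For $t\in[0,1]$ we have $1+tg_Y'\ge1+g_Y'$. Hence $z_t=\omega+tg_Y(\omega)$ is at distance at least $c$ from $\operatorname{supp}\nu_t$.

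Apply the Hausdorff bound on a fine fixed grid of $t$. Between grid points, use $|g_Y(\omega)|\le1$ and $\|W_0\|_2\le3$. With high probability, no eigenvalue of $Y+\sqrt t\,W_0$ crosses $z_t$. So $Y+W_0$ has as many eigenvalues above $z$ as $Y$ has above $\omega$. This number is $r$ exactly when $0<\omega<\mu_r$, that is, when $z\in\mathcal I_Y$.

Gaussian concentration transfers the conclusion to $\bar e_r(Y)$ and $\bar e_{r+1}(Y)$. Regularity transfers it to $H$, because $\bar e_{r+1}(Y)$ is bounded and the endpoints of $\mathcal I_Y$ are at least $1$. ∎

### A.6 Proof of Lemma 5

By passing to subsequences, assume that $r/n$ converges. In Steps 1–3, $Y$ and $z$ are bounded. In case (a), $z$ also stays a fixed distance from both ends of the gap.

*Step 1: eigenvalues when $r=o(n)$.* We follow Benaych-Georges and Nadakuditi (2011). Let $U$ consist of the first $r$ coordinate vectors. Fix $\mu>1$ and put $\zeta=\mu+1/\mu$. Rotation invariance, the semicircle law, concentration on the sphere and a net of size $9^r=e^{o(n)}$ give
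$$\|U^T(\zeta I-W_0)^{-1}U-\mu^{-1}I\|_2\to0\quad\text{in probability}.$$
The number of eigenvalues of $Y+W_0$ above $\zeta$ equals the number of eigenvalues of $Y^{1/2}(\zeta I-W_0)^{-1}Y^{1/2}$ above $1$. Use a grid of $\mu$, the limit $e_r(W_0)\to2$, and regularity. Uniformly for $i\le r$, we obtain
$$e_i(H)=\begin{cases}\mu_i+1/\mu_i+o(1),&\mu_i>1,\\ 2+o(1),&\mu_i\le1.\end{cases}\tag{14}$$

*Step 2: two trace identities.* In case (a), we claim that
$$\sum_{i\le r}e_i(H)=\operatorname{tr}Y+rqy+o(r),\qquad \sum_{i\le r}e_i(H)^2=\|Y\|_F^2+r(1+q+\chi)+o(r).\tag{15}$$
By Lemma 4, $\mathcal I_Y$ is nonempty, so $\mu_r\ge\sqrt q$. If $r=o(n)$, then (15) follows from (14).

Suppose instead that $r\asymp n$. The spectral distribution of $Y+W_0$ is asymptotic to $\nu_1$ (Pastur, 1972), and by regularity so is that of $H$. It therefore suffices to compute the moments of $\nu_1$ to the right of $\mathcal I_Y$. We use a contour substitution in the manner of Mestre (2008).

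The Stieltjes transform of $\nu_1$ at $\zeta$ is $g_Y(\omega(\zeta))$. Here $\omega(\zeta)$ is analytic off the support, preserves the upper and lower half-planes, and satisfies $\zeta=\omega+g_Y(\omega)$ (Biane, 1997). A contour around the right part of the support thus maps to a contour enclosing $\mu_1,\dots,\mu_r$ but not $0$. With the factor $1/(2\pi\mathrm i)$ included in $\oint$, the $k$-th moment is
$$-\frac1{k+1}\oint(\omega+g_Y)^{k+1}g_Y'\,d\omega.$$
For $k=1$ and $k=2$, integration by parts turns this into
$$\oint\big(\omega g_Y+\tfrac12g_Y^2\big)\,d\omega\qquad\text{and}\qquad\oint\big(\omega^2g_Y+\omega g_Y^2+\tfrac13g_Y^3\big)\,d\omega.$$

Write $g_Y=q/\omega+g_+$. The poles of $g_+$ lie inside the contour, $g_+(0)=-py$, and $g_+\sim p/\omega$ at infinity. Taking residues gives
$$\oint\tfrac12g_Y^2=pqy,\qquad \oint\omega g_Y^2=2pq+p^2,\qquad \oint\tfrac13g_Y^3=\frac{q^2}n\sum_i\mu_i^{-2}-qp^2y^2=p\chi.$$
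Multiplying by $n$ proves (15).

*Step 3: differentiation.* Let $M=(H-zI)_+$. The function $\mathcal J(v)=\|(Y+vW-zI)_+\|_F^2$ is convex, and $\mathcal J'(1)=2\langle W,M\rangle$. For $v$ near $1$, apply (15) or (14) to $Y/v$. In cases (a) and (b), respectively, this gives
$$\mathcal J(v)=\sum_{i\le r}(\mu_i-z)^2+rv^2(1+q-2qyz)+rv^4\chi+o(r),$$
$$\mathcal J(v)=\sum_{\mu_i>v}(\mu_i+v^2/\mu_i-z)_+^2+o(r).$$
Both main terms have $O(r)$-Lipschitz derivatives near $1$. By convexity, difference quotients determine $\mathcal J'(1)$ up to $o(r)$.

Regularity gives $\langle W,Y\rangle=o(r)$, so $\langle W,\Delta\rangle=\frac12\mathcal J'(1)+o(r)$. The identity $\|M\|_F^2=\langle M,H-zI\rangle$ gives
$$\|\Delta\|_F^2=\|Y\|_F^2-\mathcal J(1)+\mathcal J'(1)-2z\operatorname{tr}M.$$
In case (a), substitution yields $rD$ and $rL$, up to $o(r)$.

In case (b), put $\theta_i=(\mu_i+1/\mu_i-z)_+\mathbf 1_{\mu_i>1}$. Substitution yields
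$$\langle W,\Delta\rangle=\sum_i\frac{2\theta_i}{\mu_i}+o(r),\qquad\|\Delta\|_F^2=\sum_i\Big((\mu_i-\theta_i)^2+\frac{2\theta_i}{\mu_i}\Big)+o(r).$$
Replacing $z=2+a$ by $2$ changes each summand by $O(a)$, uniformly in $\mu_i$, and gives the stated expressions.

*Step 4: unbounded $Y$.* Keep $z$ bounded. We have $\Delta=W-\min(H,z)$, and $\min(H,z)$ is a $(z+3)^2$-Lipschitz spectral function of $(H+3I)^{-1}$. By (12), capping $Y$ at $B$ changes $\Delta$ by $O(\sqrt r/B)$ in Frobenius norm. In case (a), it also preserves the gap around $z$ when $B$ is large.

Both versions of $\Delta$ have rank at most $2r$ and bounded operator norm. So $\|\Delta\|_F^2$ and $\langle W,\Delta\rangle$ change by $O(r/B)$, as do the claimed formulas. Let $n\to\infty$ and then $B\to\infty$.

*Step 5: arbitrary $z$ in the gap.* On $[e_{r+1}(H),e_r(H)]$, both $\|\Delta\|_F^2-rL$ and $\langle W,\Delta\rangle-rD$ are polynomials in $z$ of degree at most two. Since $e_{r+1}(H)$ is bounded, the preceding steps show that they are $o(r)$ at three bounded, uniformly separated points of this interval. Interpolation bounds them by $o(rz^2)$ throughout. ∎
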